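\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ker}{\operatorname{Ker}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\corank}{\operatorname{corank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\title{Constraint Qualification for Random Parameter Families of Constraints: A Sharp Threshold for Guignard's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
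In parametric optimization one needs a constraint qualification that holds at every feasible point for every parameter value. Genericity does not provide this for any of LICQ, MFCQ, ACQ and GCQ, even with one parameter. In this paper, we show that GCQ has this property for most polynomial families in high dimension, and we determine how many parameters it tolerates.
Consider $m\ge1$ independent Gaussian (Kostlan) polynomial constraints, inequalities or equalities, of fixed degree $d\ge2$ in $n$ variables, depending affinely on $b$ parameters. Suppose that $m=o(n)$. Then GCQ holds at all feasible points for all parameter values if $b\le(1/4-\varepsilon)n^2$, and fails somewhere if $b\ge(1/4+\varepsilon)n^2$, in each case with probability at least $1-e^{-cn^2}$ for large $n$. If moreover $d\ge3$, then LICQ, MFCQ and ACQ fail somewhere already for $b=1$, with probability tending to one.
For polynomial dependence on the parameters of any fixed degree, and any $m$ with $n-m\ge C\sqrt{n\log n}$, we locate the transition for GCQ at $b=(n-m)^2$ up to a logarithmic factor.
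\end{abstract}

\tableofcontents

\section{Introduction}

A parametric optimization problem has constraints $g_1(x,u),\ldots,g_q(x,u)\le0$ and $h_1(x,u)=\cdots=h_r(x,u)=0$, where $x\in\R^n$ is the variable and $u\in\R^b$ is the parameter. To follow solutions along a path of parameters, or to use the problem as the lower level of a bilevel program, one usually works with its Karush--Kuhn--Tucker (KKT) system. This system contains all local minimizers provided that a constraint qualification (CQ) holds \emph{everywhere}, that is, at every feasible $x$ for every $u$.

We consider the four classical CQs (Definition~\ref{def:CQ}).
\begin{enumerate}
\item \textbf{Linear independence (LICQ):} the active gradients are independent.
\item \textbf{Mangasarian--Fromovitz (MFCQ):} the active gradients have no nontrivial relation with nonnegative coefficients on the inequalities.
\item \textbf{Abadie (ACQ):} the tangent cone equals the linearized cone.
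\item \textbf{Guignard (GCQ):} these two cones have the same polar. By Gould and Tolle \cite{GT}, this is exactly what the KKT theorem requires if the objective is arbitrary.
\end{enumerate}
They are related by
\begin{equation}\label{eq:hierarchy}
\mathrm{LICQ}\Longrightarrow\mathrm{MFCQ}\Longrightarrow\mathrm{ACQ}\Longrightarrow\mathrm{GCQ}.
\end{equation}

Without parameters LICQ is generic \cite{SR}, but its failure cannot be perturbed away in one-parameter families \cite{JJT}. Jiang, He, Hong and Zhang \cite{JHHZ} recently showed that LICQ for almost every parameter is prevalent while LICQ for every parameter is not, and that the difference matters in bilevel optimization. One is thus led to the weaker CQs. Using their classification \cite{HHT1}, Hamada, Hayano and Teramoto \cite{HHT2} decided all four CQs for the germs occurring in generic families with $b\le4$ and $n\gg q,r$. They found many classes in which only GCQ holds. However, GCQ also fails stably with one parameter, as the family $|x|^2-u\le0$ shows. Genericity therefore cannot tell whether the advantage of GCQ is large enough to make it hold everywhere in a typical family.

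The aim of this paper is to answer that question, with ``typical'' measured by the Kostlan measure, the standard orthogonally invariant Gaussian measure on polynomial families (Definition~\ref{def:random}). Fix the degrees $d\ge2$ in $x$ and $d'\ge1$ in $u$. Let $m=q+r$ satisfy $1\le m\le n$, and let $n\to\infty$. The following statements hold with probability tending to one; see Theorem~\ref{thm:main} and Table~\ref{tab:main}.
\begin{itemize}
\item \textbf{A sharp threshold for GCQ.} Suppose that $m=o(n)$ and $d'=1$. Then GCQ holds everywhere if $b\le(1/4-\varepsilon)n^2$, and fails somewhere if $b\ge(1/4+\varepsilon)n^2$. Below the threshold, multipliers exist at all local minimizers of all $C^1$ objectives for all $u\in\R^b$ simultaneously.
\item \textbf{The other CQs do not survive one parameter.} Suppose that $m=o(n)$ and $d\ge3$. Then LICQ, MFCQ and ACQ fail somewhere for every $b\ge1$.
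\item \textbf{Many constraints.} For arbitrary $m$ and $d'$, GCQ holds everywhere if $(n-m)^2\ge C(n+b)\log n$, and fails somewhere if $b/(n+(n-m)^2)\to\infty$. If $m\le\alpha n$ with $\alpha<1$, the logarithm is unnecessary, with $C$ depending on $\alpha$.
\end{itemize}
In all the ranges where we prove that GCQ holds everywhere, we also prove that ACQ holds at exactly the same points as MFCQ. In these ranges, the whole gain over MFCQ comes from the last step of \eqref{eq:hierarchy}.

Families with about $n^2$ parameters contain germs of large corank (Remark~\ref{rem:corank}), so we do not use normal forms. We enclose the $2$-jets of all germs violating GCQ in one nonconvex cone, and estimate the distance from a Gaussian jet to that cone.

Several ingredients come from earlier work. The second-order criterion in Section~\ref{sec:CQ} is a version of the index conditions of Agrachev and Arutyunov \cite{AS,AAA,Ar}, included as a tool. We use Gordon's comparison theorem \cite{Go1} in the manner of his escape theorem \cite{Go2}. The constant $1/4$ comes from the statistical dimension $n(n+1)/4$ of the positive semidefinite cone, which governs phase transitions in convex problems \cite{ALMT}. The rarity of definite Hessians is familiar from random matrices and random real hypersurfaces \cite{DM,GW}, and Ancona \cite{An} studied the expected number of critical points of a real pencil in fixed dimension and large degree. Our second moment arguments are related to Subag's \cite{Su} and to the capacity method for Gaussian fields \cite{Ka}.

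The study has some limitations. It concerns one centered Gaussian model, and makes no claim about a given structured problem. The exact threshold is obtained only for affine dependence on $u$ and $m/n\to0$. The failure of MFCQ with one parameter is proved only for $d\ge3$ and $q\le n/3$.

Section~\ref{sec:prelim} introduces random families and the Gaussian estimates we need. Section~\ref{sec:CQ} defines the CQs and gives second-order tests for them. Section~\ref{sec:verification} verifies each CQ for random families.

\section{Preliminaries: random families of constraints and Gaussian estimates}\label{sec:prelim}

Throughout, $d\ge2$ and $d'\ge1$ are fixed, $b\ge1$, and
\[
m=q+r,\qquad 1\le m\le n,\qquad k=n-m.
\]
The letters $c,C,A$ denote positive constants that depend only on $d,d'$, and on $\varepsilon$ or $\alpha$ when these occur. We assume that $n$ is large in terms of the same data. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. The space $\Sym_n$ of symmetric matrices carries the Frobenius inner product. Spheres carry their uniform probability measures.

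\subsection{Random families and their jets}

\begin{definition}[Random family]\label{def:random}
For $X=(X_0,\ldots,X_n)$ and $U=(U_0,\ldots,U_b)$, put
\[
F_i(X,U)=\sum_{|\beta|=d,\ |\beta'|=d'}\xi_{i\beta\beta'}\binom{d}{\beta}^{1/2}\binom{d'}{\beta'}^{1/2}X^\beta U^{\beta'}\qquad(1\le i\le m),
\]
where the $\xi_{i\beta\beta'}$ are independent standard Gaussians (cf.~\cite{Ko}). The \emph{random $b$-parameter family} is
\[
(g,h)(x,u)=F\bigl((1,x),(1,u)\bigr)\in\R^q\times\R^r,\qquad (x,u)\in\R^n\times\R^b.
\]
A CQ \emph{holds everywhere} if it holds at every feasible point of $(g,h)(\cdot,u)$ for every $u\in\R^b$. Otherwise it \emph{fails somewhere}.
\end{definition}

These events are semialgebraic in $\xi$, hence measurable. If $d'=1$, the family is $F^0+\sum_ju_jF^j$, where $F^0,\ldots,F^b$ are independent Kostlan systems. Setting $u_2=\cdots=u_b=0$ gives the random one-parameter family. Since
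\begin{equation}\label{eq:cov}
\E\,F_i(X,U)F_j(X',U')=\delta_{ij}\langle X,X'\rangle^d\langle U,U'\rangle^{d'},
\end{equation}
the law of $F$ is invariant under orthogonal transformations of $X$, of $U$, and of $\R^m$. We put $|F|=|\xi|$, which is the Frobenius norm of the partially symmetric tensor defining $F$.

For $(X,U)\in S^n\times S^b$, define $a_i\in\R$, $J_i\in X^\perp$ and a symmetric operator $H_i$ on $X^\perp$ by
\begin{equation}\label{eq:jet}
F_i(X+y,U)=a_i+\sqrt d\,\langle J_i,y\rangle+\tbinom d2^{1/2}\langle H_iy,y\rangle+O(|y|^3),\qquad y\in X^\perp.
\end{equation}
We identify $X^\perp$ with $\R^n$ by any isometry. Let $J$ be the $m\times n$ matrix with rows $J_i$, and put $\lambda J=\sum\lambda_iJ_i$ and $\lambda H=\sum\lambda_iH_i$.

We use the following standard facts; see \cite{DS} for the first two.
\begin{itemize}
\item[(G1)] A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$, and likewise for the lower tail.
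\item[(G2)] The smallest singular value of a standard Gaussian $m\times n$ matrix has mean at least $\sqrt n-\sqrt m$. For a standard Gaussian $H\in\Sym_n$, the largest eigenvalue has mean at most $\sqrt{2n}$. Hence $\E\|H\|\le\sqrt{2n}+1$ by (G1).
\item[(G3)] Write $H=H_+-H_-$ for the decomposition into positive and negative parts. Then $|H_-|$ is the distance from $H$ to the positive semidefinite cone. For a standard Gaussian $H$, symmetry gives $\E|H_-|^2=n(n+1)/4$. Hence $\E|H_-|\ge n/2-1$ by (G1).
\end{itemize}

\begin{lemma}\label{lem:jet}
\begin{enumerate}
\item For fixed $X$, the orthonormal coordinates of all the $a_i,J_i,H_i$ are independent centered Gaussian functions of $U$, each with covariance $\langle U,U'\rangle^{d'}$.
\item Let $\psi$ be a $1$-Lipschitz, $O(n)$-invariant function on $\R^{m\times n}\times\Sym_n$. Then $\psi(J,\lambda H)$ is a $C|F|$-Lipschitz function of $(X,U,\lambda)\in S^n\times S^b\times S^{m-1}$.
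\item There is a constant $A_0$ such that, if $b\le n^2$, then $|F|\le n^{A_0}$ with probability at least $1-e^{-n^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, we may take $X=(1,0,\ldots,0)$ and read off the coefficients.

For 2, choose rotations $O,O'$ with $OX=X'$, $O'U=U'$, $\|O-\mathrm{Id}\|=|X-X'|$ and $\|O'-\mathrm{Id}\|=|U-U'|$. The jet of $F$ at $(X',U')$ is, up to $O(n)$, that of $\tilde F=F\circ(O,O')$ at $(X,U)$. The tensor description gives $|F-\tilde F|\le(d|X-X'|+d'|U-U'|)|F|$. The map $F\mapsto(J,H_1,\ldots,H_m)$ is an orthogonal projection, and $|\lambda H-\lambda'H|\le|\lambda-\lambda'||F|$. This proves 2.

For 3, the number of coefficients is polynomial in $n$, and (G1) applies.
\end{proof}

\subsection{Distance from a cone and small singular values}

Gordon's theorem \cite{Go1} states the following. Let $(P_{ij})$ and $(Q_{ij})$ be finite centered Gaussian arrays. Suppose that $\E(P_{ij}-P_{i'j'})^2$ is at most $\E(Q_{ij}-Q_{i'j'})^2$ when $i=i'$, and at least that number when $i\ne i'$. Then $\E\min_i\max_jP_{ij}\le\E\min_i\max_jQ_{ij}$. We need a consequence in which the cone need not be convex.

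\begin{lemma}\label{lem:gordon}
Let $\mathcal B\ne\{0\}$ be a closed cone in $\R^D$, $D\ge2$, and let $\mu=\E\dist(\gamma,\mathcal B)$ for a standard Gaussian $\gamma$. Let $Z\colon S^b\to\R^D$ have independent centered Gaussian coordinates with covariance $\langle U,U'\rangle^{d'}$. Then, for $t>0$,
\[
\PP\Bigl(\min_U\dist(Z(U),\mathcal B)\le\mu-\sqrt{d'(b+1)}-t\Bigr)\le e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
Writing $\mathcal B$ as a union of rays, we have $\dist(z,\mathcal B)=\min_v\max_y\langle z,y\rangle$. Here $v$ runs over the unit vectors of $\mathcal B$, and $y$ over the unit vectors with $\langle y,v\rangle\le0$. Put
\[
P_{(U,v),y}=\langle\gamma,y\rangle+\sqrt{d'}\langle\gamma',U\rangle,\qquad Q_{(U,v),y}=\langle Z(U),y\rangle,
\]
where $\gamma'\in\R^{b+1}$ is an independent standard Gaussian. Let $\theta=\langle y,y'\rangle$ and $\kappa=\langle U,U'\rangle$. The mean squared increments of $P$ and $Q$ are $2(1-\theta)+2d'(1-\kappa)$ and $2(1-\theta\kappa^{d'})$. They agree if $U=U'$, and in general
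\[
1-\theta\kappa^{d'}\le(1-\theta)+(1-\kappa^{d'})\le(1-\theta)+d'(1-\kappa).
\]
Applying Gordon's theorem to finite nets and passing to the limit, we obtain $\E\min_U\dist(Z(U),\mathcal B)\ge\mu-\sqrt{d'(b+1)}$. We may realize $Z(U)$ as $\Gamma U^{\otimes d'}$ with a standard Gaussian matrix $\Gamma$. The minimum is $1$-Lipschitz in $\Gamma$, so (G1) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item Let $1\le s\le j\le n$. A standard Gaussian $j\times n$ matrix has $s$ singular values in $[0,n^{-2}]$ with probability at most $n^{s-3s(n-j+s)/2}$.
\item For $j\le n$, a standard Gaussian element of $\Sym_j$ has an eigenvalue in $[-n^{-2},n^{-2}]$ with probability at most $n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, call the matrix $G$. On the event, there is an $s$-dimensional subspace of $\R^j$ on which $|\lambda G|\le n^{-2}|\lambda|$. Choose an $s\times s$ minor of largest absolute value in a basis matrix of this subspace, and let $S$ be its index set. By Cramer's rule, the subspace has a basis which is the standard one on the coordinates in $S$ and has all entries in $[-1,1]$. Hence each row indexed by $S$ is within $n^{-3/2}$ of the span of the rows outside $S$. This span has codimension at least $n-j+s$. For fixed $S$, conditionally on the rows outside $S$, these $s$ events are independent, and each has probability at most $n^{-3(n-j+s)/2}$. There are at most $n^s$ choices of $S$.

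For 2, condition on the traceless part. Each ordered eigenvalue is then Gaussian with variance $1/j$, so the probability is at most $j\sqrt j\,n^{-2}$.
\end{proof}

\section{Definitions and second-order properties of constraint qualifications}\label{sec:CQ}

In this section, $(g,h)$ is a smooth constraint map-germ at a feasible point $0\in\R^n$, with feasible set-germ $M(g,h)$. Let $I=\{i\mid g_i(0)=0\}$, $f=(g_I,h)$ and $K=\Ker df_0$. The tangent cone $C^+(g,h)$ consists of the limits of $t_lx_l$ with $t_l>0$, $x_l\in M(g,h)$ and $x_l\to0$. It is contained in the linearized cone
\[
L^+(g,h)=\{v\mid dg_{i,0}(v)\le0\ (i\in I),\ dh_0(v)=0\}.
\]
The polar of a set $S$ is $S^\circ=\{w\mid\langle w,v\rangle\le0\text{ for all }v\in S\}$. An \emph{abnormal multiplier} is a vector $\lambda\ne0$ with $\lambda\cdot df_0=0$ and $\lambda_i\ge0$ for $i\in I$. The \emph{corank} of a linear map is the codimension of its image. The \emph{index} of a quadratic form is its number of negative eigenvalues.

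\begin{definition}\label{def:CQ}
The germ $(g,h)$ satisfies \emph{LICQ} if $\corank df_0=0$, and \emph{MFCQ} if it has no abnormal multiplier. It satisfies \emph{ACQ} if $C^+(g,h)=L^+(g,h)$, and \emph{GCQ} if $C^+(g,h)^\circ=L^+(g,h)^\circ$.
\end{definition}

We have used the usual dual form of MFCQ. The four CQs are invariant under $\mathcal K[G]$-equivalence \cite[Theorem~3.1]{HHT2}, which includes changes of coordinates and multiplication of the constraints by positive functions. By homogeneity, we may therefore test the random family at $(x,u)$ on the germ \eqref{eq:jet}, where $X$ and $U$ are the normalizations of $(1,x)$ and $(1,u)$. Any other affine hyperplane missing the origin and meeting the ray through $(1,x)$ serves equally well as a chart.

\begin{lemma}\label{lem:failure}
Let $\lambda$ be an abnormal multiplier.
\begin{enumerate}
\item If $\lambda\cdot d^2f_0(v,v)>0$ for some $v\in K$, then ACQ fails.
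\item If $K\ne\{0\}$ and $\lambda\cdot d^2f_0$ is positive definite on $K$, then GCQ fails.
\end{enumerate}
\end{lemma}

\begin{proof}
On $M(g,h)$ we have $0\ge\lambda\cdot f(x)=\frac12\lambda\cdot d^2f_0(x,x)+o(|x|^2)$. Thus $C^+(g,h)$ lies in the closed cone $S=\{v\in L^+(g,h)\mid\lambda\cdot d^2f_0(v,v)\le0\}$. This proves 1.

For 2, let $w=\sum_{i\in I}\nabla g_i(0)$. On $S$ the function $-\langle w,\cdot\rangle$ is nonnegative, and it vanishes only on $S\cap K=\{0\}$. By compactness there is $t>0$ with $|v|\le-t\langle w,v\rangle$ on $S$. For a unit vector $z\in K$, the vector $z+tw$ lies in $S^\circ\subset C^+(g,h)^\circ$. It is not in $L^+(g,h)^\circ$, because $\langle z+tw,z\rangle=1$.
\end{proof}

The next two lemmas are classical: see \cite{AAA} for the first and \cite[Chapter~20]{AS} for the second. We include short proofs.

\begin{lemma}\label{lem:curve}
Let $f$ be any smooth map-germ with $f(0)=0$. Let $K=\Ker df_0$, and let $B$ be $d^2f_0$ followed by the orthogonal projection onto $(\Im df_0)^\perp$. Suppose that $B(v,v)=0$ and $B(v,K)=(\Im df_0)^\perp$. Then there is a curve $x(t)=tv+O(t^2)$ such that $f(x(t))=t\,df_0(v)$, and $df_{x(t)}$ is surjective for small $t\ne0$.
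\end{lemma}

\begin{proof}
For $w\in K$ and $z\in K^\perp$, the map
\[
\Psi(t,w,z)=t^{-2}\bigl(f(t(v+w)+t^2z)-t\,df_0(v)\bigr)
\]
extends smoothly to $t=0$, where it equals $df_0(z)+\frac12d^2f_0(v+w,v+w)$. Since $B(v,v)=0$, there is $z_0$ with $\Psi(0,0,z_0)=0$. The derivative in $(w,z)$ at this point is $(w,z)\mapsto df_0(z)+d^2f_0(v,w)$, which is surjective. The implicit function theorem gives the curve. The derivative in $(w,z)$ remains surjective along it, and factors through $df_{x(t)}$ when $t\ne0$.
\end{proof}

\begin{lemma}\label{lem:zero}
Let $Q\colon V\to\R^l$, $l\ge1$, be a quadratic map on a Euclidean space. If $\lambda\cdot Q$ has index at least $l$ for every $\lambda\ne0$, then $Q$ has a regular zero, that is, a zero at which it is a submersion.
\end{lemma}

\begin{proof}
Write $Q(v)=B(v,v)$ with $B$ symmetric. After restriction to a complement of the radical of $B$, we may assume that $B(v,\cdot)\ne0$ for all $v\ne0$. Let $v$ minimize $|Q|$ on the unit sphere, and put $W=\Ker B(v,\cdot)$.

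Suppose that $\lambda=Q(v)\ne0$. For $w\in W$ and $t\in\R$, one of the vectors $v\pm tw$ has norm at least $1$, and so $|\lambda+t^2Q(w)|\ge|\lambda|$. Hence $\lambda\cdot Q(w)\ge0$. It follows that $\lambda\cdot Q$ is positive semidefinite on $W\oplus\R v$, which has codimension at most $l-1$. This contradicts the hypothesis. Thus $Q(v)=0$.

We now use induction on $l$. Let $j\ge1$ be the rank of $B(v,\cdot)$. If $j=l$, we are done. Otherwise, the projection of $Q|_W$ onto $(\Im B(v,\cdot))^\perp$ satisfies the hypothesis with $l-j$ in place of $l$, so it has a regular zero $w\in W$. Lemma~\ref{lem:curve}, applied to $x\mapsto Q(v+x)$ and the direction $w$, gives a regular zero of $Q$.
\end{proof}

\begin{proposition}\label{prop:index}
Let $l=\corank df_0$. If $\lambda\cdot d^2f_0$ has index at least $2l$ on $K$ for every nonzero $\lambda\in(\Im df_0)^\perp$, then $(g,h)$ satisfies GCQ.
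\end{proposition}

\begin{proof}
It is enough to show that each $v\in L^+(g,h)$ is the midpoint of two vectors of $C^+(g,h)$. A curve $x(t)$ through $0$ with $f(x(t))=t\,df_0(v)$ is feasible for small $t>0$. In particular, if $l=0$, then $v\in C^+(g,h)$ by Lemma~\ref{lem:curve}.

Let $l\ge1$, take $B$ as in Lemma~\ref{lem:curve}, and put $Q(w)=B(w,w)$. The subspace $V=\{w\in K\mid B(v,w)=0\}$ has codimension at most $l$ in $K$. By Lemma~\ref{lem:zero}, $Q|_V$ has a regular zero. So $Q|_V$ takes every sufficiently small value at a regular point, and by homogeneity it takes every value at a regular point. Choose $w\in V$ with $Q(w)=-Q(v)$ and $B(w,V)=(\Im df_0)^\perp$. Then
\[
Q(v\pm w)=0,\qquad B(v\pm w,V)=(\Im df_0)^\perp,\qquad df_0(v\pm w)=df_0(v).
\]
Lemma~\ref{lem:curve} shows that $v\pm w\in C^+(g,h)$.
\end{proof}

\section{Verification of constraint qualifications for random families}\label{sec:verification}

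\subsection{LICQ and MFCQ}

For each fixed $u$, LICQ almost surely holds at all feasible points. This follows from Sard's theorem applied to the constant terms. One parameter changes the situation.

\begin{theorem}\label{thm:MFCQ}
Suppose that $d\ge3$ and $q\le n/3$. Then MFCQ, and hence LICQ, fails somewhere with probability $1-o(1)$, uniformly in $q$, $r$ and $b\ge1$.
\end{theorem}

\begin{proof}
We may assume that $b=1$. Put $p=\max\{r,1\}$. In this proof, we renumber the constraints so that $F_1,\ldots,F_p$ are the equalities if $r\ge1$; if $r=0$, then $F_1$ is an inequality. We look for a point at which these $p$ constraints vanish and have dependent gradients, and the remaining $m-p\le n/3$ inequalities are strict. MFCQ fails at such a point. We first find an approximate solution by the second moment method, and then correct it.

\medskip\noindent\textbf{Approximate solutions.}
Let $\Omega=S^n\times S^1\times S^{p-1}$. For $\omega=(X,U,\lambda)\in\Omega$, put
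\[
Y_\omega=(a_1,\ldots,a_p,\lambda J)\in\R^p\times X^\perp,\qquad
\zeta_\omega=\frac1{\sqrt{d'}}\frac{\partial}{\partial\tau}\Big|_{\tau=0}\sum_{i\le p}\lambda_iF_i(X,U+\tau U^\perp),
\]
where $U^\perp$ is $U$ rotated by a right angle. Let $J_\omega\colon X^\perp\to\lambda^\perp$ be given by the first $p$ rows of $J$, followed by the projection onto $\lambda^\perp$. By orthogonal invariance, $Y_\omega$, $\zeta_\omega$, $J_\omega$, $\lambda H$ and $a_{p+1},\ldots,a_m$ are independent standard Gaussians.

Let $\delta=n^{-A}$, where the constant $A\ge1$ is fixed in the last step. Let $E_\omega$ be the event that
\begin{itemize}
\item $|Y_\omega|\le\delta$, and $a_i\le-n^{-2}$ for $i>p$;
\item $\zeta_\omega$, the singular values of $J_\omega$, and the eigenvalues of $\lambda H$ on $\Ker J_\omega$ all have absolute value at least $n^{-2}$.
\end{itemize}
Let $V_\delta$ be the volume of the $\delta$-ball in $\R^{n+p}$. By Lemma~\ref{lem:small},
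\begin{equation}\label{eq:P0}
P_0:=\PP(E_\omega)=(1+o(1))\,2^{-(m-p)}(2\pi)^{-(n+p)/2}V_\delta.
\end{equation}

\medskip\noindent\textbf{Correlation of two points.}
Let $\omega'=(X',U',\lambda')$ with $X'\ne\pm X$. Put $\rho=\langle X,X'\rangle=\cos\theta$, $\kappa=\langle U,U'\rangle^{d'}$ and $\nu=\langle\lambda,\lambda'\rangle$. Choose a subspace $\Lambda\subset\R^p$ of dimension $\min\{p,2\}$ containing $\lambda$ and $\lambda'$. Differentiating \eqref{eq:cov}, we find that the cross-covariance matrix $\Sigma$ of $Y_\omega$ and $Y_{\omega'}$ is block diagonal, with the following blocks.
\begin{itemize}
\item On the $n-1$ derivatives orthogonal to $X$ and $X'$, it is $\kappa\nu\rho^{d-1}\mathrm{Id}$.
\item On the values in $\Lambda^\perp$, it is $\kappa\rho^d\mathrm{Id}$.
\item The remaining block has size at most $3$, and is a compression of $\kappa\,\mathrm{Id}_p\otimes T(\theta)$. Here $T(\theta)$ is the cross-covariance of $(\phi,\phi'/\sqrt d)$ at times $0$ and $\theta$, for the stationary process $\phi$ with covariance $\cos^d\theta$.
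\end{itemize}
The entries of $T$ are $O(|\rho|^{d-2})$. Since $d\ge3$, the values and first derivatives of a binary form of degree $d$ can be prescribed freely at two distinct projective points. The trigonometric polynomial $\det(\mathrm{Id}-T\,{}^tT)$ is therefore positive when $\sin\theta\ne0$. Its zeros have finite order, so
\[
1-\|T\|^2\ge\det(\mathrm{Id}-T\,{}^tT)\ge c(1-\rho^2)^C.
\]

The joint density of $(Y_\omega,Y_{\omega'})$ is at most $(2\pi)^{-(n+p)}\det(\mathrm{Id}-\Sigma\,{}^t\Sigma)^{-1/2}$. Each $F_i$ with $i>p$ is negative at both points with probability $\frac14+\frac1{2\pi}\arcsin(\kappa\rho^d)\le\frac14(1+|\rho|^3)$. Put $p'=\max\{p-3,0\}$ and $R=\PP(E_\omega\cap E_{\omega'})/P_0^2$. We obtain
\begin{equation}\label{eq:R}
R\le(1+o(1))\,(1-\nu^2\rho^4)^{-\frac{n-1}2}(1-\rho^4)^{-\frac{p'+1}2}(1-\|T\|^2)^{-\frac32}(1+|\rho|^3)^{\frac n3}.
\end{equation}

\medskip\noindent\textbf{The second moment.}
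We claim that $\iint_{\Omega\times\Omega}\max\{R-1,0\}\to0$. The density of $\rho$ is at most $C\sqrt n(1-\rho^2)^{(n-2)/2}$. We distinguish three regions.

If $|\rho|\le n^{-2/5}$, then \eqref{eq:R} gives $R\le1+o(1)$ uniformly.

Suppose that $|\rho|>n^{-2/5}$ and $1-\rho^2\ge\delta^8$. For $p\ge4$, the density of $\nu$ is at most $C\sqrt n(1-\nu^2)^{p'/2}$. Both $1-\nu^2$ and $1-\rho^4$ are at most $1-\nu^2\rho^4$. Hence the average over $\nu$ of $(1-\nu^2\rho^4)^{-(n-1)/2}$ is at most $C\sqrt n(1-\rho^4)^{-(n-1-p')/2}$. This bound is immediate for $p\le3$. Since $1-\rho^4=(1-\rho^2)(1+\rho^2)$, the integral of $R$ over this region is at most
\[
Cn\,\delta^{-C}\sup_{|\rho|>n^{-2/5}}(1+\rho^2)^{-n/2+n/3}\le Cn^{1+CA}e^{-cn^{1/5}}=o(1).
\]

The region $1-\rho^2<\delta^8$ has measure at most $C\sqrt n\,\delta^{4(n-2)}$. There we use $R\le1/P_0\le(C\sqrt n/\delta)^{2n}$, which follows from \eqref{eq:P0}. The contribution is at most $C^nn^{n+1}\delta^{2n-8}=o(1)$. This proves the claim.

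Let $\Omega_+=\{\omega\mid X_0>1/n,\ U_0>1/n\}$, whose measure tends to $1/4$. Let $Z$ be the measure of the set of $\omega\in\Omega_+$ for which $E_\omega$ occurs. The claim gives $\E Z^2\le(1+o(1))(\E Z)^2$. By the Cauchy--Schwarz inequality, $\PP(Z>0)\to1$.

\medskip\noindent\textbf{Correction to an exact solution.}
With probability $1-o(1)$, we now have $|F|\le n^{A_0}$, and $E_\omega$ occurs for some $\omega\in\Omega_+$. For $z=(y,\eta,\tau)\in X^\perp\times\lambda^\perp\times\R$, put
\[
\mathcal L(z)=\sum_{i\le p}(\lambda_i+\eta_i)F_i(X+y,U+\tau U^\perp),\qquad\Phi=(\partial_y\mathcal L,\partial_\eta\mathcal L,\mathcal L).
\]
Then $|\Phi(0)|\le\sqrt d\,\delta$, and the first and second derivatives of $\Phi$ have norm at most $Cn^{A_0}$ on the unit ball. Up to an error of norm at most $\sqrt d\,\delta$ in the last row, $d\Phi_0$ equals
\[
\begin{pmatrix}
\sqrt{2d(d-1)}\,\lambda H&\sqrt d\;{}^tJ_\omega&*\\
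\sqrt d\,J_\omega&0&*\\
0&0&\sqrt{d'}\,\zeta_\omega
\end{pmatrix}.
\]
A linear system with this matrix is solved by finding successively $\tau$, the component of $y$ orthogonal to $\Ker J_\omega$, its component in $\Ker J_\omega$, and $\eta$. By the definition of $E_\omega$, each step inverts a map whose inverse has norm at most $n^2$. Thus, for all sufficiently large $A$, we have $\|(d\Phi_0)^{-1}\|\le n^{A_1}$ with $A_1$ independent of $A$.

For $A$ large enough, $z\mapsto z-(d\Phi_0)^{-1}\Phi(z)$ is a contraction of the ball of radius $2\sqrt d\,n^{A_1}\delta$ into itself. Moreover, on this ball the constraints with $i>p$ remain negative, and the zeroth coordinates of $X+y$ and $U+\tau U^\perp$ remain positive. At the fixed point, $\partial_\eta\mathcal L=0$ and $\mathcal L=0$ give $F_1=\cdots=F_p=0$. The equation $\partial_y\mathcal L=0$ is a nontrivial relation among their gradients. This is the required point.
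\end{proof}

\subsection{ACQ and GCQ}

We call a family \emph{good} if GCQ holds everywhere, and ACQ holds only at those feasible points at which MFCQ holds. For an integer $0\le s<k$, let $\mathcal B_s\subset\R^{m\times n}\times\Sym_n$ be the set of pairs $(J,H)$ satisfying at least one of the following conditions:
\begin{itemize}
\item[(B1)] $\corank J>s$;
\item[(B2)] $H$ is positive semidefinite on some subspace $W\subset\Ker J$ of dimension $k-s$.
\end{itemize}
This is a closed, $O(n)$-invariant cone. For the random family, put
\[
\Delta_s(X,U,\lambda)=\dist\bigl((J,\lambda H),\mathcal B_s\bigr),\qquad(X,U,\lambda)\in S^n\times S^b\times S^{m-1}.
\]

\begin{lemma}\label{lem:good}
If $\Delta_s$ has no zero for some $s$, then the family is good.
\end{lemma}

\begin{proof}
Consider the germ \eqref{eq:jet} at a feasible point. Since (B1) fails, $j=\corank J\le s$. The space $\Ker J$ has dimension $k+j$. Since (B2) fails, $\lambda H$ has index greater than $s+j\ge2j$ on $\Ker J$, for every $\lambda\ne0$. The differential of the active constraints has corank at most $j$, and its kernel contains $\Ker J$. So GCQ holds by Proposition~\ref{prop:index}.

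If MFCQ fails, take an abnormal multiplier $\lambda$, extended by zero. The form $-\lambda H$ has positive index on $\Ker J$, so ACQ fails by Lemma~\ref{lem:failure}.
\end{proof}

\subsubsection{Validity of GCQ with quadratically many parameters}

A pair $(J,H)$ can approach $\mathcal B_s$ by changing $H$, and also by turning $\Ker J$ towards the positive eigenspace of $H$. The next lemma limits what the second mechanism can achieve.

\begin{lemma}\label{lem:distance}
Let $J$ have rank $m$ and smallest singular value $\sigma$. Let $P$ be the orthogonal projection onto $\Ker J$, and let $N=(PHP)_-$. If $(J',H')$ satisfies \textnormal{(B2)} and has distance $R$ from $(J,H)$, then
\[
|N|\le R+2\|H\|\sqrt{s+\min\{m,R^2/\sigma^2\}}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the subspace $W$ in (B2). Since $J'\Pi=0$, we have $\sigma|(\mathrm{Id}-P)\Pi|\le|J\Pi|\le R$. Also $\mathrm{Id}-P$ has rank $m$. Therefore
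\begin{equation}\label{eq:angle}
|(\mathrm{Id}-\Pi)P|^2=k-\tr(\Pi P)=s+|(\mathrm{Id}-P)\Pi|^2\le s+\min\{m,R^2/\sigma^2\}.
\end{equation}
We have $\langle H',\Pi N\Pi\rangle\ge0$ and $\langle H,N\rangle=-|N|^2$. Hence
\[
R|N|\ge\langle H'-H,\Pi N\Pi\rangle\ge|N|^2+\langle H,N-\Pi N\Pi\rangle.
\]
Since $N-\Pi N\Pi=(\mathrm{Id}-\Pi)PN+\Pi NP(\mathrm{Id}-\Pi)$, the last inner product has absolute value at most $2\|H\|\,|(\mathrm{Id}-\Pi)P|\,|N|$. The lemma follows from \eqref{eq:angle}.
\end{proof}

\begin{proposition}\label{prop:quadratic}
The family is good with probability at least $1-e^{-cn^2}$ in each of the following cases.
\begin{enumerate}
\item $0<\varepsilon<1/4$, $m\le cn$ and $d'b\le(1/4-\varepsilon)n^2$, where $c$ depends on $\varepsilon$.
\item $0<\alpha<1$, $m\le\alpha n$ and $b\le cn^2$, where $c$ depends on $\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(J,H)$ be standard Gaussian. Put $R=\dist((J,H),\mathcal B_s)$ and $\mu=\E R$. We first choose $s$ so that
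\begin{equation}\label{eq:gap}
\mu\ge\sqrt{d'(b+1)}+c_1n
\end{equation}
for a constant $c_1>0$. Conditionally on $J$, the restriction of $H$ to $\Ker J$ is standard Gaussian in $\Sym_k$. Thus $\E|N|\ge k/2-1$ by (G3).

In case 1, take $s=m$, so that (B1) is impossible. Lemma~\ref{lem:distance} and (G2) give $\mu\ge k/2-1-5\sqrt{mn}$. This is at least $(1/2-\varepsilon/2)n$ if $c$ is small. On the other hand, $\sqrt{d'(b+1)}\le(1/2-\varepsilon)n+\sqrt{d'}$. Hence \eqref{eq:gap} holds.

In case 2, take $s=\lfloor(1-\alpha)^2n/576\rfloor$, so that $4\sqrt{ns}\le k/6$. Put $\sigma_0=(1-\sqrt\alpha)/2$. By (G1)--(G3), with probability at least $1/2$ we have
\[
\|H\|\le2\sqrt n,\qquad\sigma\ge\sigma_0\sqrt n,\qquad|N|\ge k/3.
\]
Assume these bounds. If a nearest point of $\mathcal B_s$ satisfies (B1), then $R\ge\sigma\sqrt{s+1}$ by the Eckart--Young theorem. If it satisfies (B2), then Lemma~\ref{lem:distance} gives $(1+4/\sigma_0)R\ge k/6$. So $\mu$ is at least a positive constant times $n$, and \eqref{eq:gap} holds if $c$ is small.

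By \eqref{eq:gap} and Lemmas~\ref{lem:jet} and~\ref{lem:gordon}, for each fixed $(X,\lambda)$,
\[
\PP\Bigl(\min_U\Delta_s(X,U,\lambda)\le1\Bigr)\le e^{-(c_1n-1)^2/2}.
\]
Take a net of $S^n\times S^{m-1}$ of mesh $n^{-A_0-1}$, with at most $e^{Cn\log n}$ points. With probability at least $1-e^{-cn^2}$, the minimum exceeds $1$ at every point of the net, and $|F|\le n^{A_0}$. By the Lipschitz bound of Lemma~\ref{lem:jet}, $\Delta_s$ then has no zero. Lemma~\ref{lem:good} completes the proof.
\end{proof}

\begin{remark}\label{rem:corank}
Let $d'=1$ and $b\ge m(n+1)$. Solving a linear system, we almost surely find $u$ for which all the constraints and all their gradients vanish at $x=0$. For $m=o(n)$, this needs only $o(n^2)$ parameters. The families in Proposition~\ref{prop:quadratic} can thus contain germs of the maximal corank $m$, whereas the germs treated in \cite{HHT2} have corank at most one.
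\end{remark}

\subsubsection{Validity of GCQ with nearly as many constraints as variables}

When $k=o(n)$, the matrix $J$ has small singular values and Lemma~\ref{lem:distance} loses strength. We estimate instead the probability of a thin neighborhood of $\mathcal B_s$.

\begin{proposition}\label{prop:general}
There is a constant $C_0$ such that, if $k^2\ge C_0(n+b)\log n$, the family is good with probability at least $1-e^{-ck^2}$.
\end{proposition}

\begin{proof}
Taking $C_0\ge1$, we have $b\le n^2$, and $k$ is large. Let $s=\lfloor k/100\rfloor$. We claim that a standard Gaussian pair satisfies
\begin{equation}\label{eq:thin}
\PP\bigl(\dist((J,H),\mathcal B_s)\le n^{-4}\bigr)\le e^{-c_2k^2}
\end{equation}
with an absolute constant $c_2>0$.

Let $V$ be spanned by $\Ker J$ and the right singular vectors of $J$ with singular values at most $n^{-2}$, and let $j=\dim V\ge k$. By Lemma~\ref{lem:small}, (G1) and (G2), we may assume that $J$ has fewer than $s$ such singular values and that $\|H\|\le n$. The excluded event has probability at most $n^{-sk/2}+e^{-n^2/4}$. Then $j<k+s$.

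Suppose that $(J',H')\in\mathcal B_s$ is within $n^{-4}$ of $(J,H)$. Condition (B1) would give $J$ more than $s$ singular values at most $n^{-4}$. So (B2) holds, with some subspace $W$. For a unit vector $w\in W$, let $w'$ be its projection onto $V$. From $|Jw|\le n^{-4}$ we get $|w-w'|\le n^{-2}$, and hence
\[
\langle Hw',w'\rangle\ge-n^{-4}-2\|H\|n^{-2}\ge-|w'|^2.
\]
The projection is injective on $W$. Therefore the restriction $H_V$ of the form $H$ to $V$ has at most $j-(k-s)<2s$ eigenvalues below $-1$. Let $\mu_1\le\cdots\le\mu_j$ be the eigenvalues of $H_V$. We have shown that
\[
\psi(H_V):=\Bigl(\sum_{i>2s}\min\{\mu_i+1,0\}^2\Bigr)^{1/2}=0.
\]

The function $\psi$ is $1$-Lipschitz by the Hoffman--Wielandt inequality, and the triangle inequality gives $\psi(H_V)\ge|(H_V)_-|-\sqrt{2s}\,\|H_V\|-\sqrt j$. Conditionally on $J$, the matrix $H_V$ is standard Gaussian in $\Sym_j$. By (G2) and (G3), the conditional mean of $\psi$ is at least $j/4$. So $\psi$ vanishes with conditional probability at most $e^{-k^2/32}$, by (G1). This proves \eqref{eq:thin}.

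Take a net of $S^n\times S^b\times S^{m-1}$ of mesh $n^{-A_0-5}$, with at most $e^{C(n+b)\log n}$ points. If $C_0$ is large, then with probability at least $1-e^{-ck^2}$ we have $\Delta_s>n^{-4}$ on the net and $|F|\le n^{A_0}$. Lemmas~\ref{lem:jet} and~\ref{lem:good} finish the proof.
\end{proof}

\subsubsection{Failure of GCQ}

\begin{proposition}\label{prop:sharp}
Let $d'=1$ and $0<\varepsilon<1/4$. If $b\ge(1/4+\varepsilon)n^2$, then GCQ fails somewhere with probability at least $1-e^{-cn^2}$.
\end{proposition}

\begin{proof}
We work at $x=0$. The conditions that all the constraints vanish there, and that the first one has zero gradient, are $m+n$ affine equations in $u$. Almost surely their solution set is $u_*+V$, where $V$ is a linear subspace of dimension $b'=b-m-n$. This subspace is independent of the Hessians. The linear part of the map sending $u$ to the Hessian of the first constraint thus restricts, up to a positive factor, to a standard Gaussian map $\Gamma\colon V\to\Sym_n$.

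We claim that $\Im\Gamma$ contains a positive definite matrix with the stated probability. Put $D=n(n+1)/2$. The claim is clear if $b'\ge D$. Otherwise, $(\Im\Gamma)^\perp$ is a uniformly distributed subspace of dimension $D-b'\le(1/4-\varepsilon/2)n^2$, so it has the law of the image of a Gaussian matrix. Apply Lemma~\ref{lem:gordon} to this matrix and the positive semidefinite cone, for which $\mu\ge n/2-1$. With probability at least $1-e^{-cn^2}$, the subspace $(\Im\Gamma)^\perp$ contains no nonzero positive semidefinite matrix. The claim follows from the separation theorem.

Choose $v\in V$ with $\Gamma v$ positive definite, and let $u=u_*+tv$ with $t$ large. The first constraint then has zero gradient and positive definite Hessian. So $(1,0,\ldots,0)$ is an abnormal multiplier, and $\dim K\ge k+1$. By Lemma~\ref{lem:failure}, GCQ fails.
\end{proof}

\begin{proposition}\label{prop:capacity}
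Put $D=m+n+(k+1)(k+2)/2$. If $b>2D$, then GCQ fails somewhere with probability at least
\[
\bigl(4e^{D/(b-2D)}-3\bigr)^{-1}.
\]
In particular, this probability tends to $1$ if $b/(n+k^2)\to\infty$.
\end{proposition}

\begin{proof}
Fix $X=(1,0,\ldots,0)$, and condition on the rows $J_2,\ldots,J_m$ as functions of $U$. For $\eta>0$, let $\Theta$ be the compact set of $U\in S^b$ such that $U_0\ge\eta$ and the matrix with these rows has all singular values at least $\eta$. By Fubini's theorem, the measure $|\Theta|$ almost surely tends to $1/2$ as $\eta\to0$. On $\Theta$, the kernel $K(U)$ of this matrix has dimension $k+1$ and depends continuously on $U$. Put
\[
Y(U)=\bigl(a_1,\ldots,a_m,\ J_1,\ H_1|_{K(U)}\bigr),\qquad y_t(U)=\bigl(0,\ 0,\ t\,\mathrm{Id}_{K(U)}\bigr).
\]
If $Y(U)=y_t(U)$ for some $U\in\Theta$ and $t>0$, then GCQ fails by Lemma~\ref{lem:failure}, with the multiplier $(1,0,\ldots,0)$.

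By Lemma~\ref{lem:jet}, $Y(U)$ is conditionally a standard Gaussian vector of dimension $D$. Its cross-covariance with $Y(U')$ has norm at most $|\kappa|$, where $\kappa=\langle U,U'\rangle$. Their joint density is therefore at most $(2\pi)^{-D}(1-\kappa^2)^{-D/2}$. Since $\kappa^2$ has the beta distribution with parameters $1/2$ and $b/2$,
\[
\iint_{S^b\times S^b}(1-\kappa^2)^{-D/2}\le\iint_{S^b\times S^b}(1-\kappa^2)^{-D}=\prod_{i=1}^D\frac{b+1-2i}{b-2i}\le e^{D/(b-2D)}.
\]

Let $Z_\delta$ be the measure of $\{U\in\Theta\mid|Y(U)-y_t(U)|\le\delta\}$. On the $\delta$-ball about $y_t(U)$, the density of $Y(U)$ is at least $(2\pi)^{-D/2}e^{-(t\sqrt{k+1}+\delta)^2/2}$. Using also $(1-\kappa^2)^{-D/2}\ge1$, we obtain
\[
\PP(Z_\delta>0)\ge\frac{(\E Z_\delta)^2}{\E Z_\delta^2}\ge\frac{e^{-(t\sqrt{k+1}+\delta)^2}\,|\Theta|^2}{|\Theta|^2+e^{D/(b-2D)}-1}.
\]
By compactness, the events $\{\min_\Theta|Y-y_t|\le\delta\}$ decrease, as $\delta\to0$, to the event that $Y=y_t$ somewhere on $\Theta$. So the right side with $\delta=0$ is a lower bound for the conditional probability that GCQ fails somewhere. Letting $t\to0$ and $\eta\to0$ gives the assertion.
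\end{proof}

We now collect the results.

\begin{theorem}[CQs for random families]\label{thm:main}
Fix $d\ge2$ and $d'\ge1$. Consider the random family of Definition~\ref{def:random}, with $b\ge1$, $1\le m=q+r\le n$, and $n$ large.
\begin{enumerate}
\item Let $d'=1$. For each $\varepsilon\in(0,1/4)$ there is $c>0$ such that, if $m\le cn$, then
\[
\PP(\text{GCQ holds everywhere})\ \begin{cases}\ \ge1-e^{-cn^2}&\text{if }b\le(1/4-\varepsilon)n^2,\\ \ \le e^{-cn^2}&\text{if }b\ge(1/4+\varepsilon)n^2.\end{cases}
\]
\item For each $\alpha\in(0,1)$ there is $c>0$ such that, if $m\le\alpha n$ and $b\le cn^2$, then GCQ holds everywhere with probability at least $1-e^{-cn^2}$.
\item If $(n-m)^2\ge C_0(n+b)\log n$, then GCQ holds everywhere with probability at least $1-e^{-c(n-m)^2}$. If $b/(n+(n-m)^2)\to\infty$, then it fails somewhere with probability tending to $1$.
\item The three lower bounds on the probability that GCQ holds everywhere remain valid if one also requires ACQ and MFCQ to hold at exactly the same feasible points.
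\item If $d\ge3$, $q\le n/3$ and $(n-m)^2\ge C_0(n+1)\log n$, then LICQ, MFCQ and ACQ all fail somewhere with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements 1--4 follow from Propositions~\ref{prop:quadratic}--\ref{prop:capacity}. For 5, restrict to the first parameter. With probability $1-o(1)$, the resulting family violates MFCQ at some point by Theorem~\ref{thm:MFCQ}, and is good by Proposition~\ref{prop:general}. It then violates ACQ at the same point.
\end{proof}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}\hline
\textbf{Number of parameters}&\textbf{LICQ, MFCQ, ACQ}&\textbf{GCQ}\\\hline
$b=0$&hold everywhere&holds everywhere\\\hline
$1\le b\le(1/4-\varepsilon)n^2$&fail somewhere&holds everywhere\\\hline
$b\ge(1/4+\varepsilon)n^2$&fail somewhere&fails somewhere\\\hline
\end{tabular}
\caption{The four CQs for random families with $d\ge3$, $d'=1$ and $1\le q+r=o(n)$. Each entry holds with probability tending to $1$ as $n\to\infty$.}
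\label{tab:main}
\end{table}

\end{document}
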